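# Decoupling Green Certificate Auctions from Efficient Economic Dispatch at a Horizon-Free Loss

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A green certificate auction limits how much each generator may produce, but the electricity market decides when it produces. We determine the worst-case revenue lost through this lack of control. Each generator has one private marginal cost, drawn independently from a known prior. Certificates are sold once, are released before each dispatch interval, and can be banked but not resold. The market dispatches efficiently and makes Vickrey–Clarke–Groves payments. For any network, any known law of public demand and any horizon, we turn every joint design of auction and market into an exactly Bayesian incentive compatible and individually rational certificate auction. The revenue lost is at most the information rent of running all generators at capacity for a single interval. This bound is tight, including its constant, at every horizon. If certificates expire instead, the best auction may earn an arbitrarily small fraction of the optimum. The bound also holds in a competitive equilibrium of nodal pricing, with small price-taking generators and convex dispatch. A larger horizon-free bound allows private green values as well, provided types are finite and all output displaces a backup whose fixed price is at least every cost.

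## CCS CONCEPTS

• **Theory of computation** → *Algorithmic mechanism design*.

## KEYWORDS

Green Certificate, Auction Design, Economic Dispatch, Banking, Information Rent

## 1 INTRODUCTION

Revenue from selling the right to emit can pay for carbon capture. In the power sector, the worth of that right depends on economic dispatch (ED), and the operator who sells it also pays for the dispatched energy. Wang and Wu [1] formulated this coupled design problem and proposed a virtual demand to separate the auction from ED. Their analysis takes generation costs to be public and concerns one dispatch with known demand. For networks, they impose a further condition linking values to costs. For repeated dispatch under uncertain demand, they compare heuristic release rules and observe that leftover certificates can lower revenue.

Private costs make the separation a real restriction. A designer who controlled the market would dispatch by virtual cost, which is cost plus information rent [2, 3]. An efficient market dispatches by true cost. Consider a cheap generator whose virtual cost is so high that it should run only at peaks. Without a certificate it cannot serve a peak. With one, it is dispatched even when no peak arrives. This conflict recurs in every interval, so one might expect a loss proportional to the horizon.

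We show that, ahead of an efficient market, banking confines the loss to one interval. A leftover certificate has an opportunity cost, and one interval's worth of spare certificates can stand by for the whole horizon.

### 1.1 Related Works

Two lines of work are closest to ours. The first studies quantities as policy instruments, starting with Weitzman [4]. Newell *et al.* [5] and Pizer and Prest [6] show that bankable permits with an adjustable cap can do the work of prices. Our release rule uses that idea, but those papers do not maximize revenue against bidders who earn information rents. Jackson and Sonnenschein [7] use quotas to link many decisions. The handicap auction of Eső and Szentes [8] precedes an efficient second stage, but sells premiums payable on use, which our auctioneer cannot charge. Babaioff *et al.* [9] bound the welfare of carbon auctions followed by resale. Heymann and Jofré [3] derive optimal mechanisms on networks when the designer does control dispatch.

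The second line restores incentives by replacing types with identically distributed surrogates [10, 11, 12]. For private values in $[0,1]$, Cai *et al.* [13] remove an incentive error $\varepsilon$ at a revenue loss of $O(N\sqrt\varepsilon)$ in downward-closed settings. In general settings with $K$ types per bidder, they lose $O(NK\varepsilon)$. An error of order one on payoffs of order $T$ would thus cost an amount that grows with $T$ or with $K$. Moreover, our bidders have interdependent values, since the worth of a certificate depends on rivals' true costs. We use surrogates together with the observation, familiar from Mezzetti [14], that a Groves second stage aligns bidders' interests.

### 1.2 Our Contributions

Our results concern independent private types, public demand and certificates that cannot be resold.

(1) *Horizon-Free Decoupling*: Ahead of an efficient market, a certificate auction matches the welfare of any joint design and loses at most one interval's rent in revenue (Theorem 1). No regularity of priors, convexity of the grid or stationarity of demand is needed.

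(2) *Rent Control*: We show that surrogate matching need not raise rents above the level implied by the certificates issued (Lemma 1). This gives exact incentive compatibility at no further loss.

(3) *Tightness*: The bound is exactly the worst case at every horizon (Theorem 2). It fails without banking, and it fails without gradual release (Theorem 3).

(4) *Extensions*: We treat nodal pricing with small price-taking generators (Theorem 4). We also allow the private green values of [1] together with private costs, for finite types and a backup of fixed price (Theorem 5).

Section 2 sets up the model, and Section 3 gives the auction. Section 4 contains the lower bounds, Sections 5 and 6 the extensions, and Section 7 open questions. Proofs are in the appendices.

## 2 AUCTION FORMULATION

There are $N$ generators and $T$ dispatch intervals. Interval $t$ begins with the observation of a public state $\omega_t$, which describes demand, renewable output and line limits. States take finitely many values, and their joint law is known and arbitrary. We write $\omega^t=(\omega_1,\dots,\omega_t)$ and ignore histories of probability zero.

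A *plan* $z$ is an operating policy for the whole grid. Under $z$, generator $i$ produces $g_{it}(z)$ units in interval $t$, as a function of $\omega^t$. Each unit needs one certificate and costs the generator $\alpha_i$. Everything with a public cost, such as green capacity, backup supply and load shedding, is summarized by an expected benefit $H(z)$. Expected output and welfare are

$$X_i(z)=\mathbf E\sum_{t=1}^T g_{it}(z),\qquad S(z,\alpha)=H(z)-\sum_{i=1}^N\alpha_iX_i(z). \tag{1}$$

We make three assumptions.

- **A1**: The cost $\alpha_i$ is private and has a known distribution $F_i$ on $I_i=[\underline\alpha_i,\overline\alpha_i]$. Costs are independent of each other and of the states.
- **A2**: Plans form a compact metric space on which $H$ and all $g_{it}$ are continuous. We have $0\le g_{it}\le G_i$, and some plan has all $g_{it}=0$.
- **A3**: Generators are risk neutral with quasi-linear utility. One that stays out receives no certificates and has utility zero.

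**Remark:** A2 allows meshed networks, losses, ramping, storage and unit commitment. Output may also be measured in fuel burned. Then $\alpha_i$ is a private fuel price, and heat-rate curves may be nonlinear.

As in [1], the operator counts both what it collects and what it pays for energy. Its revenue is $H(z)$ plus the net payments it receives from generators. Equivalently,

$$\mathrm{Rev}=\text{expected welfare}-\text{expected total utility of the generators}. \tag{2}$$

All maps are measurable. Bayesian incentive compatibility (BIC) and interim individual rationality (IR) are required for $F_i$-almost every cost.

**Definition 1** (Integrated mechanism) An integrated mechanism $M$ maps reported costs $s$ and a random seed $\xi$ to a plan $z(s,\xi)$ and payments, and is BIC and IR. The supremum of its revenue is $\mathrm{OPT}$.

By the revelation principle, $\mathrm{OPT}$ bounds every joint design of the auction and the market.

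A *release schedule* $R_i=(R_{it})_{t\le T}$ gives the cumulative number of certificates issued to generator $i$. It is nonnegative and nondecreasing, and $R_{it}$ depends only on $\omega^{t-1}$. Certificates are therefore issued before the current demand is known. Leftovers are banked, so $R$ *covers* a plan $z$ if

$$\sum_{\tau\le t}g_{i\tau}(z)\le R_{it}\quad\text{for all } i,\ t \text{ and histories}. \tag{3}$$

Once the schedules are announced, generators submit offers $b$, and the market solves

$$\text{(P1)}\qquad W(R,b)=\max\{S(z,b): R\text{ covers } z\}.$$

It makes Vickrey–Clarke–Groves (VCG) payments, so truthful offers are dominant. Generator $i$ then earns

$$W(R,\alpha)-W((0,R_{-i}),\alpha), \tag{4}$$

where the second term does not depend on $\alpha_i$. Up to terms independent of a generator's own offer, these are the only payments that make efficient dispatch truthful in dominant strategies [15].

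**Definition 2** (Certificate auction) A certificate auction maps one round of bids and a random seed to release schedules and upfront fees. Neither may depend on later offers or on dispatch. The auction must be BIC and IR given the market payoffs (4). The supremum of its revenue is $\mathrm{CERT}$.

We have $\mathrm{CERT}\le\mathrm{OPT}$, and we compare the gap with

$$\Gamma=\sum_{i=1}^N G_i\,(\overline\alpha_i-\mathbf E\alpha_i). \tag{5}$$

This is the expected rent from buying every generator's full capacity for one interval at its highest possible cost.

## 3 DECOUPLED AUCTION DESIGN

Fix an integrated mechanism $M$. The auctioneer simulates its plan on the observed states and releases just enough to keep that plan feasible for one more interval. For a plan $z$, set $R_{i0}=0$ and

$$R_{it}=\max\Big\{R_{i,t-1},\ \max_{\omega_t}\sum_{\tau\le t}g_{i\tau}(z)\Big\}. \tag{6}$$

The inner maximum runs over the states that can follow $\omega^{t-1}$. Write $R(s,\xi)$ for the schedule obtained from $z(s,\xi)$.

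Let $\Delta_i$ be the supremum, over all intervals, histories $\omega^{t-1}$ and plans used by $M$, of the variation of $g_{it}$ with $\omega_t$. Then $\Delta_i\le G_i$, and induction on $t$ gives

$$\sum_{\tau\le t}g_{i\tau}(z)\ \le\ R_{it}\ \le\ \sum_{\tau\le t}g_{i\tau}(z)+\Delta_i. \tag{7}$$

The market need not follow the simulated plan. It may move certificates across time or leave them unused, in ways that depend on all true costs. Thus the incentives of $M$ need not carry over.

We restore them by converting each bid into a *label* $s_i$, whose distribution is again $F_i$. Put $\Phi(s,\alpha)=\mathbf E_\xi W(R(s,\xi),\alpha)$. We choose joint laws $\pi_i$ of $(s_i,\alpha_i)$, independent across generators, that solve

$$\text{(P2)}\qquad \max_{\pi_1,\dots,\pi_N}\ \mathbf E\,\Phi(s,\alpha)\quad\text{s.t. both marginals of }\pi_i\text{ are }F_i\ \ \forall i.$$

Averaging over the seed and over rivals' labels and costs, define

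$$V_i(s_i,\alpha_i)=\mathbf E\,\Phi(s,\alpha),\qquad h_i(s_i)=\mathbf E\,W((0,R_{-i}(s,\xi)),\alpha). \tag{8}$$

By (4), label $s_i$ is worth $V_i(s_i,\alpha_i)-h_i(s_i)$ to generator $i$.

**Algorithm 1** Certificate Auction with Banking

**Input:** An integrated mechanism $M$; the bids.
**Output:** Release schedules and fees.

1. Before bidding, solve (P2). For each $i$, obtain prices $p_i$ by applying Lemma 1 below to $V_i$ and $\pi_i$.
2. Draw $s_i$ from $\pi_i$, conditionally on $\alpha_i$ being the bid of generator $i$. Draw the seed $\xi$.
3. Charge generator $i$ the fee $p_i(s_i)-h_i(s_i)$.
4. Announce $R(s,\xi)$ and release certificates accordingly.

**Theorem 1** Under A1–A3, for every integrated mechanism $M$, Algorithm 1 is a BIC and IR certificate auction with nonnegative fees. Moreover:

(a) Its expected welfare is at least that of $M$.

(b) The interim utility of generator $i$ exceeds its utility in $M$ by at most $\Delta_i(\overline\alpha_i-\alpha_i)$, for almost every $\alpha_i$.

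(c) If total output never exceeds $Q$ in $M$, it issues at most $Q+\sum_i\Delta_i$ certificates.

Consequently, its revenue is at least $\mathrm{Rev}(M)-\sum_i\Delta_i(\overline\alpha_i-\mathbf E\alpha_i)$, and

$$\mathrm{OPT}-\mathrm{CERT}\le\Gamma. \tag{9}$$

The difficult part is (b). Problem (P2) may give generous labels to high-cost generators, which could raise the rents of all cheaper ones. The next lemma rules this out.

**Lemma 1** (Rent control) Let $F$ be a distribution on $I=[\underline\alpha,\overline\alpha]$, let $A\subseteq I$ have full measure, and let $\bar q:I\to[0,\infty)$ be nonincreasing. Let $V:A\times I\to\mathbb R$ be bounded, measurable and convex in its second argument, with

$$0\le V(s,a)-V(s,a')\le(a'-a)\,\bar q(s)\qquad\text{for } a<a'. \tag{10}$$

Suppose $\pi$ maximizes $\mathbf E\,V(s,\alpha)$ among joint laws with both marginals $F$. Then there are functions $p$ and $U$ such that $V(s,a)-p(s)\le U(a)$ for all $s$ and $a$, with equality $\pi$-almost surely, and

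$$0\le U(a)\le\int_a^{\overline\alpha}\bar q(c)\,dc. \tag{11}$$

The reason is a counting argument. If a generator produces a large amount, every cheaper type produces at least as much and needs a label that permits it. Labels have the same distribution as costs, so the supply of such labels is limited. Appendix A proves the lemma, and Appendix B proves Theorem 1.

**Remark:** When $\mathrm{OPT}$ grows linearly in $T$, the relative loss is $O(1/T)$. When each state is known one interval ahead, $\Delta_i=0$ and there is no loss. If releases can be made only every $k$ intervals, rule (6) applied to blocks gives the bound $k\Gamma$.

**Remark:** Suppose the unit cost is $\alpha_i\beta_t$ for a public nonnegative supermartingale $\beta_t$, such as a discount factor or a driftless fuel index. Let $Y_t$ be cumulative output and put $\beta_{T+1}=0$. Then $\mathbf E\sum_t\beta_tg_{it}=\mathbf E\sum_t d_tY_t$, where $d_t=\beta_t-\mathbf E[\beta_{t+1}\mid\omega^t]\ge0$. By (7), any covered plan exceeds the simulated weighted output by at most $\Delta_i\mathbf E\beta_1$. The same proof therefore gives (9) with $\Gamma\,\mathbf E\beta_1$ in place of $\Gamma$.

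## 4 LIMITS OF DECOUPLING

The constant in (9) cannot be improved, even for stationary demand.

**Theorem 2** Fix $N$, $T$, the capacities $G_i$, the intervals $I_i$, and a mean cost in the interior of each $I_i$. For every $\epsilon\in(0,1)$, some instance with these data and i.i.d. states satisfies A1–A3 and has

$$\mathrm{OPT}-\mathrm{CERT}\ge(1-\epsilon)\Gamma.$$

Together, Theorems 1 and 2 show that the worst-case loss is exactly $\Gamma$ at every horizon. Both features of the release rule are needed for this.

**Theorem 3** The following hold with one generator of capacity one and i.i.d. states.

(a) Suppose certificates expire, so that (3) is replaced by $g_{it}\le R_{it}-R_{i,t-1}$. For every integer $K\ge1$, there is an instance with cost uniform on $[0,1]$ in which, for all $T$, every certificate auction earns at most $(8/K)\,\mathrm{OPT}$.

(b) Suppose certificates can be banked but must all be issued before the first interval. There is an instance with costs in $[0,1]$ in which, for all $T$, every certificate auction loses at least $\sqrt T/7$.

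With banking and gradual release, the loss is at most $1/2$ in both instances. The proofs are in Appendices C and D.

## 5 EXTENSION TO NODAL PRICING

Electricity markets commonly clear one interval at a time at nodal prices. We show that the guarantee survives when generators are too small to move those prices. Replace A1 and A2 by the following assumption.

- **A4**: Each index $i$ is a fleet at one bus. It consists of a unit mass of price-taking generators of capacity $G_i$, whose private costs are distributed according to $F_i$ on $I_i$. The benefit is $\mathbf E\sum_tH_t(g_t,\omega_t)$, where $g_t$ is the vector of fleet outputs and $H_t(\cdot,\omega_t)$ is finite and concave on $\mathbb R^N$.

For example, $-H_t$ may be the cost of serving the remaining demand on a DC network, with finite penalties for violated constraints. Nodal prices are the supergradients of $H_t$.

An integrated mechanism now assigns an output process and a payment to each reported cost, subject to incentive compatibility and IR. A certificate auction posts a menu of schedules and fees for each fleet. A *competitive equilibrium* consists of prices $\lambda_t(\omega^t)$ and generators' choices with two properties. Almost every generator chooses a menu item and a covered output process that maximize its expected profit, and this profit is nonnegative. At every history, $\lambda_t$ is a supergradient of $H_t$ at the resulting $g_t$.

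**Theorem 4** Under A3 and A4, for every integrated mechanism $M$, there are menus with nonnegative fees and a competitive equilibrium whose revenue is at least $\mathrm{Rev}(M)-\Gamma$. Its outputs and prices solve the ordinary single-interval ED in which each generator offers its cost plus its opportunity cost of a certificate.

The proof is in Appendix E. Prices in the instances of Theorems 2 and 3 do not depend on private output, so those lower bounds apply here too.

## 6 EXTENSION TO PRIVATE GREEN VALUES

In [1], a generator also obtains goodwill $\Psi_i(q_i,v_i)$ from the total number $q_i$ of certificates it receives, and $v_i$ is private. We return to the market (P1) and let both $v_i$ and $\alpha_i$ be private. Replace A1 by the following assumptions.

- **A5**: The types $\theta_i=(v_i,\alpha_i)$ are independent of each other and of the states. Type $\theta_i$ has a known distribution with $K_i$ support points. The function $\Psi_i$ is nondecreasing and $\ell$-Lipschitz in $q_i$, with $\Psi_i(0,\cdot)=0$.
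- **A6**: $H(z)=L\sum_iX_i(z)$ for a constant $L$, and $0\le\alpha_i\le L$.

The two coordinates of a type may be correlated. A6 describes a lossless network with inelastic demand and fixed green output, where any shortfall is covered at price $L$.

Welfare now includes goodwill. An integrated mechanism also chooses bounded totals $q_i\ge\sum_tg_{it}$, which may depend on the whole history. A certificate auction may make a final release after interval $T$.

**Theorem 5** Under A2, A3, A5 and A6, for every integrated mechanism $M$, there is a BIC and IR certificate auction with revenue at least

$$\mathrm{Rev}(M)-(L+\ell)\Big(\sum_jG_j\Big)\sum_i(K_i-1).$$

If $M$ issues at most $Q$ certificates, the auction issues at most $Q+\sum_jG_j$.

The proof is in Appendix F. Its last step is a version of the finite-type repair of [13].

**Remark:** A6 cannot simply be dropped. Take one generator with $G=1$, $H=X$ and $\Psi(q,v)=v\min(q,T)$. Let its type be $(1,3/2)$ or $(2,3)$ with equal probability. An integrated mechanism can give both types $T$ certificates, run the first type throughout and pay it $T/2$, and charge the second type $2T$ while leaving it idle. This is BIC and IR and earns $5T/4$. An efficient market never dispatches either type. A certificate auction therefore sells only goodwill and earns at most $T$.

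## 7 CONCLUSION

With one private cost per generator and an efficient market, redesigning dispatch is worth at most one interval's rent, provided certificates are bankable and released gradually. That bound is exact in the worst case.

Our results use Bayesian incentives and known distributions, and they establish the existence of a good equilibrium. We make no claim about the running time of (P2). It remains open whether a horizon-free loss is possible with ex post incentives. Resale, private cost shocks that arrive over time, and market power under nodal pricing are also outside our analysis.

## A PROOF FOR LEMMA 1

We use Kantorovich duality in the following form [16, Theorem 5.10]. Let $\sigma(f,a)$ be continuous on a product of compact metric spaces, and let a joint law maximize $\mathbf E\sigma$ given its marginals. Then there is a continuous $\psi$ such that, almost surely under that law, $f$ attains $\max_{f'}[\sigma(f',a)-\psi(f')]$.

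**(Supporting prices)** The functions $f_s=V(s,\cdot)$ are uniformly bounded and uniformly Lipschitz. Their closure in $C(I)$ is therefore compact, and it consists of convex nonincreasing functions.

The law of $(f_s,\alpha)$ under $\pi$ is optimal for $\sigma(f,a)=f(a)$. Indeed, any competing law lifts to a law of $(s,\alpha)$ by drawing $s$ conditionally on $f_s$. Put $U_0(a)=\max_f[f(a)-\psi(f)]$. This function is convex, nonincreasing and Lipschitz, and $\pi$-almost surely

$$\alpha\ \text{ maximizes }\ V(s,\cdot)-U_0. \tag{12}$$

Let $u$ be minus the right derivative of $U_0$. It is nonnegative and nonincreasing.

**(Counting labels)** Let $B=\{c\in(\underline\alpha,\overline\alpha):u(c)>\bar q(c)\}$, and fix $c\in B$. If $(s,\alpha)$ satisfies (12) and $\alpha<c$, then

$$(c-\alpha)\bar q(s)\ \ge\ V(s,\alpha)-V(s,c)\ \ge\ U_0(\alpha)-U_0(c)\ \ge\ (c-\alpha)u(c).$$

Hence $\bar q(s)>\bar q(c)$, which forces $s<c$. The events $\{\alpha<c\}$ and $\{s<c\}$ have equal probability, so they coincide almost surely. By Fubini's theorem, $\pi$-almost every pair $(s,\alpha)$ satisfies

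$$c\le\alpha\ \Longrightarrow\ c\le s\qquad\text{for Lebesgue-almost every } c\in B. \tag{13}$$

**(Lowering rents)** Define

$$U(a)=\int_a^{\overline\alpha}\min\{u(c),\bar q(c)\}\,dc,\qquad p(s)=\max_{a\in I}[V(s,a)-U(a)]. \tag{14}$$

Then (11) holds, and $V(s,a)-p(s)\le U(a)$ everywhere. It remains to show that $\alpha$ attains the maximum in (14) whenever (12) and (13) hold.

For $a>\alpha$, (12) gives

$$V(s,\alpha)-V(s,a)\ge\int_\alpha^a u(c)\,dc\ge U(\alpha)-U(a).$$

For $a<\alpha$, let $e$ be the essential supremum of $B\cap(a,\alpha)$, with $e=a$ if that set is null. On $(e,\alpha)$ we have $u\le\bar q$ almost everywhere. Thus (12) gives

$$V(s,e)-V(s,\alpha)\le U_0(e)-U_0(\alpha)=U(e)-U(\alpha).$$

By (13), each $c\in(a,e)$ lies below some $c'\in B$ with $c'\le s$. Since $u$ and $\bar q$ are nonincreasing,

$$\min\{u(c),\bar q(c)\}\ge\min\{u(c'),\bar q(c')\}=\bar q(c')\ge\bar q(s).$$

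With (10), this yields

$$V(s,a)-V(s,e)\le(e-a)\bar q(s)\le U(a)-U(e).$$

Adding the bounds on $(a,e)$ and $(e,\alpha)$ gives $V(s,a)-U(a)\le V(s,\alpha)-U(\alpha)$. ∎

## B PROOF FOR THEOREM 1

**(Rents in $M$)** Let $x_i(s_i)$ and $m_i(s_i)$ be the expected output and the expected payment received after report $s_i$ in $M$. Let $A_i$ be a set of full measure on which BIC and IR hold. The function

$$u_i(a)=\max\Big\{0,\ \sup_{s_i\in A_i}[m_i(s_i)-a\,x_i(s_i)]\Big\}$$

is finite, convex, nonincreasing and nonnegative. At each $a\in A_i$, it equals the interim utility and has subgradient $-x_i(a)$. Outside $A_i$, redefine $-x_i$ to be any subgradient of $u_i$. Then $x_i$ is nonnegative and nonincreasing on $I_i$, and

$$u_i(a)\ge\int_a^{\overline\alpha_i}x_i(c)\,dc. \tag{15}$$

**(Existence)** By A2, the maximum in (P1) is attained, and $W$ is bounded, upper semicontinuous and uniformly Lipschitz in the costs. Thus $s\mapsto\Phi(s,\cdot)$ is a bounded measurable map into the separable space $C(\prod_iI_i)$. It can be approximated in $L^1(\prod_iF_i)$ by continuous maps.

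The law of $s$ is the same throughout (P2). The objective of (P2) is therefore a uniform limit of weakly continuous functions of $(\pi_1,\dots,\pi_N)$. The feasible set is weakly compact, so a maximizer exists. For this maximizer, each $\pi_i$ maximizes $\mathbf E\,V_i$ given its marginals.

**(Applying Lemma 1)** As a maximum of affine functions, $W(R,\alpha)$ is convex in $\alpha_i$. Every covered plan has $0\le X_i\le\mathbf E R_{iT}$. Hence, for $a<a'$,

$$0\le W(R,a,\alpha_{-i})-W(R,a',\alpha_{-i})\le(a'-a)\,\mathbf E R_{iT}.$$

The right side depends only on the labels and the seed, and not on rivals' true costs. Rivals' labels have the same law as their truthful reports in $M$. Averaging and using (7), we find that $V_i$ satisfies (10) on $A_i$ with $\bar q=x_i+\Delta_i$. Lemma 1 supplies $p_i$ and $U_i$, with $p_i$ given by (14).

**(Incentives)** Truthful offers are dominant in the market, whatever was bid in the auction. If rivals bid truthfully, label $s_i$ gives generator $i$ the utility

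$$[V_i(s_i,\alpha_i)-h_i(s_i)]-[p_i(s_i)-h_i(s_i)]\le U_i(\alpha_i).$$

Any bid produces a lottery over labels, which we take to lie in $A_i$, and so earns at most $U_i(\alpha_i)$. A truthful bid earns exactly $U_i(\alpha_i)\ge0$ for almost every cost. This proves BIC and IR.

By (14), $p_i(s_i)\ge V_i(s_i,\overline\alpha_i)$. Removing certificates cannot raise $W$, so $V_i(s_i,\overline\alpha_i)\ge h_i(s_i)$. The fees are therefore nonnegative.

**(Revenue)** The choice $s=\alpha$ is feasible in (P2). By (7), the schedule $R(\alpha,\xi)$ covers the plan of $M$. Thus $\mathbf E\Phi(s,\alpha)\ge\mathbf E\Phi(\alpha,\alpha)\ge\mathbf E\,S(z(\alpha,\xi),\alpha)$, which proves (a).

Equations (11) and (15) give $U_i(a)\le u_i(a)+\Delta_i(\overline\alpha_i-a)$, which proves (b). Part (c) follows from (7). The revenue bound follows from (a), (b) and (2). Taking the supremum over $M$ gives (9). ∎

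## C PROOF FOR THEOREM 2

Let $H(z)=\sum_i\mathbf E\sum_t\lambda_{it}g_{it}$, where $\lambda_{it}$ is a function of $\omega_t$, and allow all adapted outputs in $[0,G_i]$. Physically, each generator sits at its own bus, where demand determines which large public unit is marginal. Its payoff (4) is the maximum of $\mathbf E\sum_t(\lambda_{it}-\alpha_i)g_{it}$ over covered outputs. Welfare and utilities separate across generators, so we treat one generator and scale its capacity to one.

Let its cost be $\underline\alpha$ with probability $f$ and $\overline\alpha$ otherwise, where $f\in(0,1)$ gives the prescribed mean. Put $\delta=\overline\alpha-\underline\alpha$, so that $f\delta=\overline\alpha-\mathbf E\alpha$. Each interval is *scarce* independently with probability $\epsilon$. The price is $\overline\alpha$ in ordinary intervals, and in scarce ones it is

$$L=\overline\alpha+\frac{f\delta}{(1-f)\epsilon}.$$

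Let $S^*$ denote the first-best expected welfare.

An integrated mechanism can always run the low-cost type, and run the high-cost type only in scarce intervals. It reimburses reported costs and pays the low-cost type an additional $\delta\epsilon T$. This is BIC and IR, and it attains $S^*$. Hence

$$\mathrm{OPT}\ge S^*-f\delta\epsilon T. \tag{16}$$

Now consider a schedule that a certificate auction gives to the high-cost type. The last price is at least $\overline\alpha$, so this type has an optimal output process with $g_T=\min\{1,\text{remaining certificates}\}$. This quantity is independent of $\omega_T$.

Let $n_t$ be the expectation of $(1-g_t)\mathbf 1\{t\text{ is scarce}\}$, and put $n=\sum_tn_t$. Then $\mathbf Eg_t\ge\epsilon-n_t$ for $t<T$, while $\mathbf Eg_T=1-n_T/\epsilon$. Total expected output is therefore at least $\epsilon T+1-\epsilon-n/\epsilon$.

The low-cost type can copy the high-cost type's bid and output. By BIC and IR, its utility is at least $\delta$ times this amount, averaged over schedules. Welfare is at most $S^*-(1-f)(L-\overline\alpha)\mathbf En$. By (2), revenue is at most

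$$S^*-(1-f)(L-\overline\alpha)\mathbf En-f\delta\big(\epsilon T+1-\epsilon-\mathbf En/\epsilon\big)=S^*-f\delta\epsilon T-(1-\epsilon)f\delta.$$

Compare this with (16), rescale by $G_i$, and sum over generators. ∎

## D PROOF FOR THEOREM 3

Both instances have the form used in Appendix C.

**(a)** Let the price $\lambda_t$ equal $2^{-k}$ with probability $4^k/Z$ for $k=1,\dots,K$, where $Z=\sum_k4^k$. An integrated mechanism can offer to buy at $\lambda_t/2$ in each interval. Hence

$$\mathrm{OPT}\ge T\,\mathbf E[\lambda_t^2/4]=\frac{TK}{4Z}.$$

With expiring certificates, each release is independent of the price in its interval. A schedule is therefore worth $y\,w(\alpha)$, where

$$w(\alpha)=\mathbf E(\lambda_t-\alpha)^+,\qquad y=\mathbf E\sum_t\min\{1,R_t-R_{t-1}\}\in[0,T].$$

The VCG payment equals $H(z)$, so the operator's revenue is the fee. This is a sale to one buyer with a linear valuation, for which a posted price is optimal [2]. Revenue is thus at most $T\sup_{a>0}a\,w(a)$. Finally,

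$$a\,w(a)\le\frac aZ\sum_{k\ge1:\ 2^k<1/a}2^k\le\frac2Z.$$

The ratio to $\mathrm{OPT}$ is at most $8/K$.

**(b)** Use Appendix C with $\underline\alpha=0$, $\overline\alpha=1$ and $f=\epsilon=1/2$. Then $L=3$ and $\mathrm{OPT}\ge S^*-T/4$. Let $J$ be the number of scarce intervals.

Suppose the high-cost type holds $q$ certificates. We may assume $q\le T$. Let it run as much as it can in scarce intervals. In other intervals, let it use only the part of its stock that exceeds the number of later intervals. Its stock never exceeds the number of intervals left, so this process is feasible and uses all $q$ certificates.

If it ever runs in an ordinary interval, it has fully served every earlier scarce interval and retains enough for every later one. Its output in scarce intervals is thus $\min\{J,q\}$, and the process is optimal.

The argument of Appendix C now bounds revenue by

$$S^*-\mathbf E\big[(J-q)^++q/2\big]=S^*-T/4-\tfrac12\mathbf E|J-q|,$$

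where $q$ may be random but is independent of $J$. Put $Y=J-T/2$. By symmetry, $\mathbf E|J-q|\ge\mathbf E|Y|$. Since $\mathbf EY^2=T/4$ and $\mathbf EY^4\le3(\mathbf EY^2)^2$, Hölder's inequality gives

$$\mathbf E|Y|\ge\frac{(\mathbf EY^2)^{3/2}}{(\mathbf EY^4)^{1/2}}\ge\sqrt{T/12}.$$

The loss is at least $\sqrt{T/48}\ge\sqrt T/7$. ∎

## E PROOF FOR THEOREM 4

Let $R_i(s)$ be the schedule (6) for the output process that $M$ assigns to report $s$ in fleet $i$. Define $x_i$ and $A_i$ as in Appendix B. Let $\mathcal P_i$ be the set of laws of triples $(\alpha,R,y)$ such that:

- $\alpha$ has law $F_i$;
- $R$ has the law of $R_i(s)$ for $s\sim F_i$;
- $y$ is an adapted output process in $[0,G_i]$ covered by $R$.

There are finitely many histories, so these triples lie in a compact subset of a Euclidean space. The set $\mathcal P_i$ is convex and weakly compact. The fleet's output at each history and its total cost are continuous linear functions on $\mathcal P_i$.

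Choose laws in $\prod_i\mathcal P_i$ that maximize welfare. Those induced by $M$ are feasible, so the resulting welfare is at least that of $M$.

In terms of fleet outputs and costs, we have maximized a finite concave function over a compact convex set in finite dimension. The maximizer also maximizes the linear function given by some supergradient there [17, Theorem 27.4]. Thus there are supergradients $\lambda_t(\omega^t)$ of the $H_t$ for which each fleet's law maximizes the mean of

$$\mathbf E\sum_t(\lambda_{it}-\alpha)y_t \tag{17}$$

over $\mathcal P_i$.

Let $V_i(s,\alpha)$ be the maximum of (17) over outputs covered by $R_i(s)$. Attach a label to each triple by drawing $s\sim F_i$ conditionally on $R_i(s)=R$. Conversely, any joint law of $(s,\alpha)$ with both marginals $F_i$, combined with a measurable choice of optimal outputs, gives an element of $\mathcal P_i$. It follows that the chosen outputs are almost surely optimal, and that the chosen law of $(s,\alpha)$ maximizes $\mathbf E\,V_i$.

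By (7), $V_i$ satisfies the hypotheses of Lemma 1 with $\bar q=x_i+G_i$. Post the menu $\{(R_i(s),p_i(s)):s\in A_i\}$, where $p_i(s)\ge V_i(s,\overline\alpha_i)\ge0$. The lemma shows that the chosen labels and outputs form a competitive equilibrium. Equations (2), (11) and (15) give the revenue bound.

Finally, maximizing (17) for a given schedule is a linear program. Let $\nu_t(\omega^t)\ge0$ be optimal multipliers of its constraints (3), divided by the probability of the history. Put $\mu_t=\mathbf E[\sum_{\tau\ge t}\nu_\tau\mid\omega^t]$, the opportunity cost of a certificate. Every optimal $y_t$ maximizes $(\lambda_{it}-\alpha-\mu_t)y_t$ over $[0,G_i]$. Together with the supergradient condition, these are the optimality conditions of the single-interval ED with offers $\alpha+\mu_t$. ∎

## F PROOF FOR THEOREM 5

Labels are now reported types. Use the schedules (6), and make a final release that brings generator $i$'s total to $\hat q_i=\max\{q_i,R_{iT}\}$. By (7), $q_i\le\hat q_i\le q_i+G_i$, which proves the claim on certificates.

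Let $\Phi(s,\theta)$ be the expectation of $W(R(s,\xi),\alpha)+\sum_i\Psi_i(\hat q_i,v_i)$. Let $\Phi^0(s,\theta)$ be the expected welfare of $M$ under reports $s$ and true types $\theta$. The schedule covers the plan of $M$. Every covered plan gives generator $i$ at most $G_i$ more expected output than that plan. By A5 and A6,

$$0\le\Phi-\Phi^0\le\eta:=(L+\ell)\sum_jG_j. \tag{18}$$

Choose the $\pi_i$ by (P2). The resulting welfare is at least that of $M$.

Fix $i$ and drop its index. Let $u(s,\theta)$ be the interim utility in $M$ of type $\theta$ after report $s$, and put $u(\theta)=u(\theta,\theta)$. Average over rivals' labels and types. The average of $\Phi^0$ differs from $u(s,\theta)$ by a function of $s$ alone. The average of $\Phi$ likewise differs from the generator's payoff before fees by a function of $s$ alone.

Such functions can be absorbed into the fee and do not affect the optimality of $\pi$. By (18), it suffices to price labels for a payoff $V$ that satisfies

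$$u(s,\theta)\le V(s,\theta)\le u(s,\theta)+\eta,$$

where $\pi$ maximizes $\mathbf E\,V$ given its marginals.

Linear programming duality gives $(U,p)$ with $V(s,\theta)-p(s)\le U(\theta)$ everywhere and equality on the support of $\pi$. Adding a constant to $U$ and subtracting it from $p$, we can arrange that $D=U-u\ge0$. Among all such pairs, choose one that minimizes $\sum_\theta D(\theta)$. Then $\min_\theta D(\theta)=0$.

If the constraint for $(s,\theta)$ is tight, then BIC of $M$ gives

$$-D(s)\ \le\ V(s,s)-U(s)\ \le\ p(s)\ =\ V(s,\theta)-U(\theta)\ \le\ \eta-D(\theta).$$

Hence $D(s)\ge D(\theta)-\eta$.

Suppose two consecutive values of $D$, in increasing order, differ by more than $\eta$. Let $C$ be the set of types above this gap. Types in $C$ have tight constraints only with labels in $C$. Since the marginals of $\pi$ agree, labels in $C$ are matched only to types in $C$. We may therefore lower $U$ and raise $p$ on $C$ by the same small amount, preserving every requirement. This contradicts minimality.

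Thus $0\le D\le(K_i-1)\eta$. The prices $p$ make the auction BIC, and $U\ge u\ge0$ gives IR. Summing the additional rents over generators and applying (2) proves the revenue bound. ∎
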